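# Level density of deformed Gaussian ensembles within superstatistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the large-$N$ level density of the Rosenzweig–Porter ensemble with Gaussian diagonal elements is, at every coupling, exactly a weighted average of Wigner semicircles, the form postulated by superstatistical random matrix theory. The same holds for Gaussian block ensembles with ultrametric variances. Both results follow from a general theorem: free convolution with a semicircle preserves the class of mixtures of centered semicircles. More generally, it preserves the one-dimensional marginals of isotropic distributions in dimension $d$ if and only if $d\le4$. A symmetric, compactly supported initial distribution, other than a semicircle or a point mass, becomes superstatistical at strong coupling if and only if its kurtosis exceeds 2.

## I. INTRODUCTION

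The Gaussian orthogonal ensemble (GOE) is the standard model of a chaotic quantum system with time-reversal symmetry, and its level density is Wigner's semicircle [1]. Partly chaotic systems are usually modelled by deformed ensembles, in which a GOE matrix is added to a Hamiltonian with a preferred basis. Rosenzweig and Porter [2] took this Hamiltonian to be diagonal. Block-diagonal choices describe the breaking of a symmetry [3].

Abul-Magd [4] proposed a different model, based on the superstatistics of Beck and Cohen [5]. The unequal variances of the matrix elements are replaced by a single random variance, or equivalently by a random mean spacing $D$ with distribution $f(D)$. The mean level density is then an average of semicircles. He observed that, for the maximum-entropy choice of $f$, it resembles the density of a deformed ensemble. We ask whether a suitable $f$ turns this resemblance into an identity. An Abel inversion always produces a candidate for $f$. The difficulty is to show that it is nonnegative.

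Bertuola et al. [6] gave explicit approximations for the deformed densities. For the transition from $m$ GOEs to one GOE they suggested, from the second and fourth moments, a sum of $m$ semicircles. The exact density is defined implicitly by Pastur's equation [7]. It is a free convolution with a semicircle [8], whose regularity was studied by Biane [9]. The closest result on its shape that we know is due to Hasebe and Ueda [10]. They proved that this convolution preserves symmetric unimodality, and that it eventually makes every compactly supported law unimodal.

Symmetric unimodal laws are the marginals of isotropic laws in three dimensions. Averages of semicircles form the strictly smaller class that belongs to four dimensions. Such classes make sense in any real dimension $d\ge1$, and all of them are stable under ordinary convolution [11]. We prove stability under free convolution with a semicircle for $1\le d\le4$, and show that it fails for $d>4$. The preservation theorem of Ref. [10] is the case $d=3$, and superstatistics is the critical case.

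Section II reduces the problem to a positivity lemma, which is proved in Section III. Section IV proves the main theorem and applies it to the deformed ensembles. Section V treats the approach to the chaotic limit. Section VI summarizes the results.

## II. FORMALISM

### A. Superstatistical level densities

We normalize level densities to unit mass. A law is called *superstatistical* if it has the form

$$\rho(x)=\int\frac{2}{\pi a}\sqrt{(a-x^2)_+}\;\nu(da),\tag{1}$$

where $\nu$ is a probability measure on $[0,\infty)$ and $a=0$ stands for a point mass at the origin. The radius $\sqrt a$ is proportional to $D$, so $\nu$ is $f(D)$ in another variable. It is unique, because Tonelli's theorem gives

$$\int_{a>u}\frac{\nu(da)}a=-\int_{\sqrt u}^\infty\frac{\rho'(x)\,dx}{\sqrt{x^2-u}},\qquad u>0.\tag{2}$$

For real $d\ge1$ put $\alpha=(d-1)/2$. Let $\xi$ have the beta distribution with parameters $(\frac12,\alpha)$, with $\xi=1$ if $\alpha=0$. Its moments are

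$$c_n=\langle\xi^n\rangle=\frac{\Gamma(n+\frac12)\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(n+\alpha+\frac12)}.\tag{3}$$

Let $\mathcal S_d$ be the class of laws of $\pm\sqrt{A\xi}$, where the fair sign, $\xi$ and $A\ge0$ are independent. We write $\nu$ for the law of $A$. For integer $d$ these are the marginals of isotropic laws on $\mathbb R^d$. The class $\mathcal S_4$ is exactly the class (1).

Each $\mathcal S_d$ is closed under dilations and mixtures. It is also closed under weak limits, since tightness of a sequence $A_n\xi$ implies tightness of $A_n$.

### B. Deformed ensembles

Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Let $H_0$ be a real symmetric matrix independent of $W$, and put

$$H=H_0+\sqrt s\,W.\tag{4}$$

We write $\sigma_s$ for the centered semicircle law of variance $s$. We use three standard facts.

(i) If the empirical eigenvalue distribution of $H_0$ converges weakly in probability to a nonrandom law $\mu_0$, then that of $H$ converges to the free convolution $\mu_s=\mu_0\boxplus\sigma_s$. The transforms $g_s(z)=\int(z-x)^{-1}\mu_s(dx)$ satisfy $g_s(z)=g_0(z-sg_s(z))$ [7,9].

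(ii) The map $\mu_0\mapsto\mu_s$ is weakly continuous [8].

(iii) Let $\mu_0$ be symmetric and supported in $[-L,L]$. Then $\mu_s$ is symmetric and supported in $|x|\le L+2\sqrt s$. For large $z$,

$$zg_s=1+sg_s^2+\sum_{j\ge1}\kappa_{2j}\,g_s^{2j},\tag{5}$$

where $\kappa_{2j}$ are the free cumulants of $\mu_0$, and the series has a positive radius of convergence [12]. In particular, $\kappa_4=\langle x^4\rangle-2\langle x^2\rangle^2$ has the same value for all $\mu_s$.

### C. Evolution of the parameter distribution

Let $\mu_0$ be symmetric and compactly supported, and put

$$M_n(s)=c_n^{-1}\int x^{2n}\mu_s(dx).$$

Compactly supported laws are determined by their moments. Hence $\mu_s\in\mathcal S_d$ exactly when the $M_n(s)$ are the moments of a measure $\nu_s$ on $[0,\infty)$.

Fact (i) gives $\partial_sg_s=-g_s\partial_zg_s$. Expanding at infinity, we obtain $M_0=1$ and

$$\frac{dM_n}{ds}=F_n(M):=\frac n{c_n}\sum_{j+k=n-1}c_jc_kM_jM_k.\tag{6}$$

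For $a,b\ge0$ define a linear functional on polynomials by $Q_{a,b}[1]=0$ and

$$Q_{a,b}[\tau^n]=\frac n{c_n}\sum_{j+k=n-1}c_jc_k\,a^jb^k.\tag{7}$$

Let $p(\tau)=\sum_{n\le\ell}p_n\tau^n$. If $M_0,\dots,M_{\ell-1}$ are moments of a measure $\nu$, then

$$\sum_np_nF_n(M)=\iint Q_{a,b}[p]\,\nu(da)\,\nu(db).\tag{8}$$

The following lemma says that two interacting components never produce negative weight at a third value of the parameter.

**Lemma.** *Let $0\le\alpha\le\frac32$ and $0\le a\le b$. Let $p$ be a polynomial, nonnegative on $[0,\infty)$, with $p(a)=p(b)=0$. Then $Q_{a,b}[p]\ge0$. The inequality is strict if $\alpha=\frac32$, $a<b$ and $p\not\equiv0$.*

## III. POSITIVITY OF THE TRANSITION RATES

If $a=b=0$, then $Q_{a,b}[p]=p'(0)/c_1\ge0$. If $a=0<b$, then for $n\ge1$

$$Q_{0,b}[\tau^n]=\Big(n+\alpha+\frac\alpha{2n-1}\Big)b^{n-1}.$$

Since $p(0)=p(b)=p'(b)=0$, this gives

$$Q_{0,b}[p]=\frac\alpha{2\sqrt b}\int_0^bp(\tau)\,\tau^{-3/2}d\tau,\tag{9}$$

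which proves the lemma in this case.

From now on $0<a\le b$, so $p$ vanishes to second order at $a$ and at $b$. Since (7) is continuous in $\alpha$, we may assume $\alpha\notin\{0,\frac12,1\}$.

### A. Integral representation

All powers are principal, and values on the real axis are limits from above. For $\operatorname{Im}t>0$ define

$$G_a(t)=\Big\langle\frac{\sqrt t}{t-a\xi}\Big\rangle,\qquad Y_a(t)=\frac{\pi a^{1/2-\alpha}}{B(\frac12,\alpha)}\,(a-t)^{\alpha-1},\tag{10}$$

$$V_a=G_a+iY_a,\qquad U_a=V_a+\cot(\pi\alpha)\,Y_a=G_a+\frac{e^{i\pi\alpha}}{\sin\pi\alpha}Y_a.\tag{11}$$

Here $B$ is the beta function. The Appendix proves three properties.

- (P1) $V_a(t)/\sqrt t$ extends analytically to $\mathbb C\setminus[a,\infty)$ and is real on $(-\infty,a)$.
- (P2) $U_a$ extends analytically across $(0,\infty)$ and is real there.
- (P3) Near infinity, each of the four functions is a combination of $t^{-1/2}$ and $t^{\alpha-1}$ whose coefficients are convergent series in $1/t$.

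Put $\mathcal Df=-(\sqrt t\,f')''$ and

$$\Lambda_\zeta[f]=\int_\zeta^{\zeta+i\infty}(\mathcal Df)(t)\,(t-\zeta)^{1-\alpha}dt.\tag{12}$$

For every $f$ used below, the integrand is $O(|t|^{-2})$ at infinity by (P3). The path may therefore be turned to any direction in the upper half-plane.

For $|t|>b$ we have $G_a=\sum_jc_ja^jt^{-j-1/2}$, and similarly for $G_b$. The beta integral gives, for $n\ge1$,

$$\Lambda_\zeta[t^{-n}]=n\,\Gamma(2-\alpha)\frac{\Gamma(n+\alpha+\frac12)}{\Gamma(n+\frac12)}\,\zeta^{-n-\alpha-1/2}.$$

Let $C=\sqrt\pi/[\Gamma(\alpha+\frac12)\Gamma(2-\alpha)]>0$. Then

$$\Sigma(\zeta):=C\zeta^{\alpha-1/2}\Lambda_\zeta[G_aG_b]=\sum_{n\ge1}Q_{a,b}[\tau^n]\,\zeta^{-n-1}\qquad(|\zeta|>b).\tag{13}$$

The function $\Sigma$ is analytic in the upper half-plane and continues across the real axis except at $0,a,b$. The series shows that it is real on $(b,\infty)$ and on $(-\infty,-b)$. By analyticity it is real on all of $(-\infty,0)$.

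We next bound $\Sigma$ at the exceptional points. Near $x\in\{a,b\}$, Eq. (11) and (P2) give

$$\mathcal D(G_aG_b)=O\big(|t-x|^{2\alpha-5}+|t-x|^{\alpha-4}\big).$$

On the path $t=\zeta+iy$ we have $|t-x|\ge(|\zeta-x|+y)/\sqrt2$. Hence $\Sigma=O(|\zeta-x|^{\alpha-3}+|\zeta-x|^{-2})$, and $p\Sigma=O(|\zeta-x|^{\alpha-1}+1)$.

Near the origin, $G_aG_b$ is analytic in $\sqrt t$ by (P1). Thus $\mathcal D(G_aG_b)=O(|t|^{-3/2})$, and in the same way $\Sigma=O(|\zeta|^{\alpha-1/2}+1)$.

By (13), $\pi Q_{a,b}[p]$ is the imaginary part of the integral of $p\Sigma$ counterclockwise along a large upper semicircle. The bounds allow us to push this contour onto the real axis, which gives

$$Q_{a,b}[p]=\frac C\pi\int_0^bp(\tau)\,\tau^{\alpha-1/2}J(\tau)\,d\tau,\qquad J(\tau)=-\operatorname{Im}\Lambda_\tau[G_aG_b].\tag{14}$$

It remains to prove $J\ge0$. We shall use the constant

$$\theta=\frac{\alpha(1-\alpha)}{\sin\pi\alpha}>0.$$

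We shall also use the identity obtained by turning the path in (12) to the left,

$$e^{i\pi\alpha}\Lambda_\tau[f]=\int_{-\infty}^\tau(\mathcal Df)(t)\,(\tau-t)^{1-\alpha}dt,\tag{15}$$

where the path passes above any singularity. If $f=\sqrt t\,h$, then $\mathcal Df=-(h/2+th')''$, so the square root disappears from the integrand.

### B. The interval $a<\tau<b$

By (11),

$$G_aG_b=G_aU_b-\frac{e^{i\pi\alpha}}{\sin\pi\alpha}\,G_aY_b.$$

The first term is real and analytic on $[\tau,\infty)$, so it does not contribute to $J$. By (10), $G_aY_b$ is the average over $u=a\xi$ of $f_u=\sqrt t\,Y_b(t)/(t-u)$.

For $f=f_u$, the integrand in (15) is real on the real axis, and its only singularity is a pole at $u$. The imaginary part of the integral is therefore $-\pi$ times the residue. Three integrations by parts on a small circle show that the residue is

$$-\alpha(1-\alpha)\,Y_b(u)\,\sqrt u\,\frac{d}{du}\big[\sqrt u\,(\tau-u)^{-\alpha-1}\big].$$

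Consequently

$$J(\tau)=\pi\theta\,\Big\langle Y_b(u)\,\frac{\tau/2+(\alpha+\frac12)u}{(\tau-u)^{\alpha+2}}\Big\rangle>0.\tag{16}$$

### C. The interval $0<\tau<a$

Equation (11) gives the identity

$$G_aG_b=U_aU_b-\frac{e^{i\pi\alpha}}{\sin\pi\alpha}(Y_aV_b+Y_bV_a)-\frac{Y_aY_b}{\sin^2\pi\alpha}.\tag{17}$$

The first term contributes a real number to $\Lambda_\tau$ by (P2). So does the second, by (P1) and (15). Hence $J=\operatorname{Im}\Lambda_\tau[Y_aY_b]/\sin^2\pi\alpha$.

Take the path along the real axis up to some $t_1\in(\tau,a)$, and then to infinity through the upper half-plane. The first piece is real. On the second piece we integrate by parts three times. The boundary terms are real at $t_1$ and vanish at infinity, so

$$J(\tau)=\frac{\theta}{\sin\pi\alpha}\operatorname{Im}\int_{t_1}^\infty Y_aY_b\,\varphi\,dt,\tag{18}$$

where

$$\varphi(t)=-\frac d{dt}\frac{\sqrt t}{(t-\tau)^{\alpha+1}}=\frac1{\sqrt t}\left[\frac{\alpha+\frac12}{(t-\tau)^{\alpha+1}}+\frac{(\alpha+1)\tau}{(t-\tau)^{\alpha+2}}\right].$$

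This function is positive and decreasing on $(\tau,\infty)$.

Set $\psi=\varphi$ if $\alpha>\frac12$, and $\psi=\varphi-\varphi(b)$ if $\alpha<\frac12$. We may replace $\varphi$ by $\psi$ in (18). Indeed, for $\alpha<\frac12$ the integral $\int_{t_1}^\infty Y_aY_b\,dt$ converges, and turning its path to the left shows that it is real.

The singularities of $Y_aY_b\psi$ are integrable, even when $a=b$, so we can lower the path to the real axis. For $t>a$ the phase of $Y_a$ is $e^{-i\pi(\alpha-1)}$, and likewise for $Y_b$ when $t>b$. Therefore

$$J(\tau)=\theta\left[\int_a^b|Y_aY_b|\,\psi\,dt-2\cos\pi\alpha\int_b^\infty|Y_aY_b|\,\psi\,dt\right].\tag{19}$$

If $\frac12<\alpha\le\frac32$, then $\psi>0$ and $\cos\pi\alpha\le0$. If $\alpha<\frac12$, then $\cos\pi\alpha>0$, while $\psi\ge0$ on $(a,b)$ and $\psi\le0$ on $(b,\infty)$. In both cases $J\ge0$.

Equations (14), (16) and (19) prove the lemma, including its strict form. The sign change of $\cos\pi\alpha$ at $\alpha=\frac32$ is what singles out four dimensions.

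## IV. LEVEL DENSITY

**Theorem 1.** *Let $1\le d\le4$. If $\mu_0\in\mathcal S_d$, then $\mu_0\boxplus\sigma_s\in\mathcal S_d$ for all $s\ge0$. In particular, a superstatistical level density remains superstatistical when an independent GOE matrix is added. For every $d>4$ the statement is false.*

*Proof.* Suppose first that $A$ is bounded. We use a first-exit argument, as in Nagumo's invariance theorem [13], on finitely many moments.

Fix $\ell\ge1$, and let $P_\ell$ be the cone of polynomials of degree at most $\ell$ that are nonnegative on $[0,\infty)$. For $0<\varepsilon<1$ and $0\le n\le\ell$ consider

$$\frac{dM_n^\varepsilon}{ds}=F_n(M^\varepsilon)+\varepsilon\,(n!-M_n^\varepsilon),\qquad M_n^\varepsilon(0)=(1-\varepsilon)M_n(0)+\varepsilon\,n!.\tag{20}$$

Here $M_0^\varepsilon=1$. Since $F_n$ involves only lower indices, the solution exists for all $s$ and tends to $M_n(s)$ as $\varepsilon\to0$.

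Put $L_s(p)=\sum_np_nM_n^\varepsilon(s)$. The numbers $n!$ are the moments of $e^{-\tau}d\tau$, so $L_0(p)>0$ for every nonzero $p\in P_\ell$. Suppose that this strict positivity fails at some time. The unit sphere of $P_\ell$ is compact, so there is a first such time $s_0>0$. Then $L_{s_0}\ge0$ on $P_\ell$, and some nonzero $p\in P_\ell$ satisfies

$$L_{s_0}(p)=0,\qquad \partial_sL_s(p)\big|_{s_0}\le0.\tag{21}$$

We now use the classical description of the dual cone of $P_\ell$ [14]. The vectors $(1,a,\dots,a^\ell)/(1+a)^\ell$, with $a\in[0,\infty]$, form a compact set in a hyperplane that misses the origin. The convex cone they generate is therefore closed, and it is the dual of $P_\ell$. Hence

$$L_{s_0}(q)=\int q\,d\nu+r\,q_\ell\qquad(\deg q\le\ell),$$

where $r\ge0$ and $\nu$ is a finitely supported probability measure on $[0,\infty)$.

Since $p_\ell\ge0$, Eq. (21) forces $p$ to vanish on the support of $\nu$. The term $r$ does not affect the moments of order below $\ell$. Equation (8) and the lemma therefore give

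$$\partial_sL_s(p)\big|_{s_0}=\iint Q_{a,b}[p]\,d\nu\,d\nu+\varepsilon\int_0^\infty p(\tau)e^{-\tau}d\tau>0,$$

which contradicts (21).

Let $\varepsilon\to0$. As $\ell$ was arbitrary, $\sum_np_nM_n(s)\ge0$ for every polynomial nonnegative on $[0,\infty)$. By Stieltjes' moment theorem [14], the $M_n(s)$ are the moments of a probability measure on $[0,\infty)$. Thus $\mu_s\in\mathcal S_d$.

For unbounded $A$, replace $A$ by $\min(A,K)$ and let $K\to\infty$, using fact (ii) and the closedness of $\mathcal S_d$.

Finally, every law in $\mathcal S_d$ with a finite fourth moment obeys

$$\langle x^4\rangle\ge\frac{c_2}{c_1^2}\langle x^2\rangle^2=\frac{3d}{d+2}\langle x^2\rangle^2.\tag{22}$$

For $d>4$ this excludes $\sigma_s=\delta_0\boxplus\sigma_s$, whose kurtosis is 2, although $\delta_0\in\mathcal S_d$. ∎

### A. The Rosenzweig–Porter ensemble

Let $H_0$ be diagonal with independent standard Gaussian elements. The Gaussian is a marginal of an isotropic law on $\mathbb R^4$, so it belongs to $\mathcal S_4$, with $A$ distributed as $\chi_4^2$. Theorem 1 now answers the question raised in the Introduction.

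**Corollary 1.** *For every $s\ge0$, the limiting level density of the ensemble (4), with $H_0$ diagonal and standard Gaussian, has the form (1) for a unique probability measure $\nu_s$.*

The measure is given by (2). Since $\langle x^2\rangle=\langle A\rangle/4$ and $\langle x^4\rangle=\langle A^2\rangle/8$, every superstatistical law with a finite fourth moment satisfies

$$\operatorname{Var}A=8\kappa_4.\tag{23}$$

In the present case $\langle A\rangle=4(1+s)$, while the variance of $A$ stays equal to 8 throughout the transition.

### B. Symmetry breaking

Divide the basis into $m$ blocks with limiting relative sizes $q_i>0$. Let $H$ be real symmetric with independent centered Gaussian elements. For $x$ in block $i$ and $y$ in block $j$, let $H_{xy}$ have variance $(1+\delta_{xy})v_{ij}/N$.

**Corollary 2.** *Suppose that the variances are ultrametric, that is, $v_{ij}\ge\min(v_{ik},v_{kj})$ for all $i,j,k$. Then the limiting level density is superstatistical.*

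*Proof.* We use induction on $m$. The case $m=1$ is the semicircle law. For $m\ge2$ put $s=\min v_{ij}$. Since $v_{ii}\ge v_{ik}$, this minimum is attained off the diagonal. The relation "$i=j$ or $v_{ij}>s$" is therefore an equivalence relation with at least two classes.

In distribution, $H$ has the form (4), where $H_0$ has the variances $v_{ij}-s$. This matrix is block diagonal with respect to the classes, and each class is ultrametric with fewer than $m$ blocks. By induction its limiting density is a mixture of superstatistical laws, and Theorem 1 applies. ∎

Some condition on the variances is needed. For $v_{11}=v_{22}=0$, $v_{12}=1$ and $q_1\ne q_2$, the Marchenko–Pastur law gives a gap between the zero modes and the other levels. This is incompatible with (1).

The block model of Ref. [6] has $v_{ii}=1$ and $v_{ij}=s$ for $i\ne j$, with $0<s<1$. Its density is thus exactly an average of semicircles. However, unless all the $q_i$ are equal, *no finite sum of centered semicircles is exact*.

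To see this, note that $\mu_0=\sum_iq_i\sigma_{(1-s)q_i}$ then has $\kappa_4>0$ by (23). Suppose that $\nu_s$ consisted of finitely many atoms $a_i$. There would be at least two, again by (23). Take $p=\prod_i(\tau-a_i)^2$ and keep $\mu_0$ fixed. The nonnegative function $r\mapsto\int p\,d\nu_r$ vanishes at $r=s>0$, so its derivative vanishes there. This contradicts (8) and the strict form of the lemma.

## V. APPROACH TO THE CHAOTIC LIMIT

By Theorem 1, a density that has become superstatistical stays so. We now determine when this happens.

**Theorem 2.** *Let $\mu_0$ be symmetric and compactly supported, and neither a semicircle nor a point mass.*

*(a) If $\kappa_4>0$, there is $s_*<\infty$ such that $\mu_s$ is superstatistical exactly for $s\ge s_*$. If $\kappa_4\le0$, no $\mu_s$ is superstatistical.*

*(b) If $1\le d<4$, then $\mu_s\in\mathcal S_d$ for all sufficiently large $s$. If $d>4$, then $\mu_s\notin\mathcal S_d$ for all sufficiently large $s$.*

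*Proof.* Suppose that $\mu_s\in\mathcal S_4$ and $\kappa_4\le0$. By (23), $A$ is constant. All free cumulants beyond the second then vanish for $\mu_s$, and hence for $\mu_0$, which was excluded. The statement for $d>4$ follows from (22), since the kurtosis of $\mu_s$ tends to 2. The case $d=1$ is trivial.

For the remaining statements, rescale $\mu_s$ to unit variance, and put

$$\epsilon=\frac1{s+\kappa_2},\qquad\lambda=\kappa_4\epsilon^2.$$

For large $s$ the support lies in $[-\frac52,\frac52]$, so the Cauchy transform $g$ satisfies $|g|\le2$ for $|z|>3$. By (5) and analytic continuation, $w=g(z)$ solves there

$$w^2-zw+1+\sum_{j\ge2}\kappa_{2j}\epsilon^jw^{2j}=0.\tag{24}$$

For $|z|<4$ and small $\epsilon$, Rouché's theorem gives exactly two roots in $|w|<5$. Their sum $u_1$ and product $u_2$ are analytic in $(z,\epsilon)$ and real for real arguments. The sum is odd in $z$ and the product is even.

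Modulo $w^2-zw+1$ we have $w^4\equiv(z^3-2z)w-(z^2-1)$. Hence, locally uniformly in $z$,

$$u_1=z-\lambda(z^3-2z)+O(\epsilon^3),\qquad u_2=1-\lambda(z^2-1)+O(\epsilon^3).$$

With $t=z^2$ this gives

$$\Delta(t):=4u_2-u_1^2=4-t+\lambda(2t^2-8t+4)+O(\epsilon^3).$$

In $|t|\le15$, the function $\Delta$ has a single zero $b=4+4\lambda+O(\epsilon^3)$, which is real. Thus $\Delta=(b-t)h(t)^2$, where $h$ is analytic and $h=1-\lambda t+O(\epsilon^3)$.

The identity $(2g-u_1)^2=-\Delta$ continues from $3<|z|<4$ to the upper half of the disc $|z|<4$. Stieltjes inversion gives

$$\rho(x)=\frac1{2\pi}\sqrt{(b-x^2)_+}\;h(x^2)=\frac1{2\pi}\sum_{k\ge0}h_k\,(b-x^2)_+^{k+1/2}.\tag{25}$$

Cauchy's estimates on $|t-b|=9$ yield

$$h_0=1-4\lambda+O(\epsilon^3),\qquad h_1=\lambda+O(\epsilon^3),\qquad h_k=O(\epsilon^39^{-k})\quad(k\ge2).$$

For $0<\alpha<k+\frac32$ we have

$$(b-t)^{k+1/2}=\frac{\Gamma(k+\frac32)}{\Gamma(\alpha)\Gamma(k+\frac32-\alpha)}\int_t^b(a-t)^{\alpha-1}(b-a)^{k+1/2-\alpha}da.\tag{26}$$

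If $\alpha<\frac32$, Eqs. (25) and (26) express $\rho$ as an integral of the functions $(a-x^2)_+^{\alpha-1}$ over $0<a<b$. The weight is a positive constant times $(b-a)^{1/2-\alpha}[1+O(\epsilon^2)]$, so it is positive for large $s$. This proves (b).

If $\alpha=\frac32$, the term $k=0$ is already a semicircle. Applying (26) to the other terms gives (1) with

$$\nu=\big[1-3\lambda+O(\epsilon^3)\big]\,\delta_b+\Big[\frac{3\lambda}8+O(\epsilon^3)\Big]\,a\,\mathbf 1_{(0,b)}(a)\,da,\tag{27}$$

where the error is uniform in $a$. This measure is positive for large $s$ when $\kappa_4>0$. The set of $s$ with $\mu_s\in\mathcal S_4$ is then nonempty and closed. By Theorem 1 it is a half-line. ∎

For example, a uniformly distributed diagonal has kurtosis $9/5$. The corresponding Rosenzweig–Porter density is unimodal at every coupling but is never superstatistical. In contrast, take a diagonal with the three values $0,\pm1$, symmetric and with a fraction $0<q<\frac12$ of nonzero elements. It has kurtosis $1/q$, and its density becomes superstatistical at a finite coupling.

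## VI. SUMMARY AND CONCLUSION

We have proved that mixtures of centered semicircles are preserved by free convolution with a semicircle, and that four is the largest dimension whose isotropic marginals have this property. A single random variance therefore reproduces exactly the limiting mean level density of the Gaussian Rosenzweig–Porter ensemble and of ultrametric block ensembles.

For a symmetric, compactly supported initial spectrum with kurtosis above 2, Eq. (27) also gives the parameter distribution near the chaotic limit. It consists of an atom at the largest value of $D$ and a small continuous part, proportional to $D^3$ at leading order. It thus differs from the maximum-entropy distribution of Ref. [4].

These identities concern the mean level density only, and say nothing about spacing distributions. We have not decided whether the free convolution of two arbitrary superstatistical laws is superstatistical.

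## VII. APPENDIX

We prove (P1)–(P3) for $a>0$, $0<\alpha\le\frac32$ and $\alpha\ne1$. Property (P3) is immediate from (10).

The variable $\pm\sqrt{a\xi}$ has the density $Y_a(x^2)/\pi$ on $|x|<\sqrt a$, and $G_a(t)$ is its Cauchy transform at $z=\sqrt t$. Add $iY_a(z^2)$ to this transform in the upper half of the $z$ plane. By the Plemelj formula, the boundary value of the sum on $(-\sqrt a,\sqrt a)$ is the principal-value integral, which is real and odd. Schwarz reflection extends the sum to an odd analytic function on the plane cut along the two real rays $|z|\ge\sqrt a$. Dividing by $z$ gives (P1).

By (P1), $U_a$ is real on $(0,a)$. On $(a,\infty)$ both $G_a$ and $e^{i\pi\alpha}Y_a$ are real, so $U_a$ is real there too. Only the point $t=a$ remains to be examined.

The recurrence $(j+\alpha-\frac12)c_j=(j-\frac12)c_{j-1}$ shows that $G_a$ solves

$$(t-a)\,y'=(\alpha-1)\,y-(\alpha-\tfrac12)\,t^{-1/2}.\tag{28}$$

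The function $Y_a$ solves the homogeneous equation, so $U_a$ also solves (28). Since $\alpha$ is not an integer, (28) has a solution given by a convergent real power series in $t-a$. The function $U_a$ differs from it by $K(t-a)^{\alpha-1}$ for some constant $K$. This difference is real on both sides of $a$, which forces $K=0$ and proves (P2).
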